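# The Rank Cost of Immediate Acceptance When Students Know Their Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** With truthful reports, Immediate Acceptance (IA, the Boston mechanism) and Deferred Acceptance (DA) both have expected average rank asymptotic to $\log n$ in uniformly random markets with $n$ students and $n$ single-seat schools. We ask whether this survives strategic play when each student knows only her own preferences and her own independently drawn priority scores. We study Bayes–Nash equilibria whose strategies do not depend on the names of the schools. For every common convex loss from rank and every such equilibrium, IA's expected average rank equals, up to universal constant factors, the certainty equivalent of a lottery that gives rank $k$ with probability of order $1/k^2$. With loss $r^\beta$ from rank $r$ and $\beta>1$, it is of order $n^{1-1/\beta}$, and almost all students strictly prefer their DA school. For $\beta=1$, it is of order $\log n$ but exceeds DA's by a constant factor. For $0<\beta<1$, the equivalence survives. For every $\beta\ge1$, letting students skip full schools raises the average rank in these equilibria by a further power of $n$.

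## 1 Introduction

A school district rations its seats using two inputs: the lists that students submit and the priorities that they hold. The rule that combines these inputs also determines which lists are worth submitting.

Immediate Acceptance (IA) reads the lists one position at a time and gives seats away for good. Student-proposing Deferred Acceptance (DA) keeps every acceptance provisional until the end. Under DA, a student can do no better than to report her preferences. Under IA, she may want to begin with a school that she likes less but where her priority is high.

Ortega (2026) compares the two rules in a market with $n$ students, $n$ single-seat schools and independent uniform preferences. He proves that truthful IA has expected average rank asymptotic to $\log n$, the classical value for DA (Wilson, 1972; Knuth, 1976; Pittel, 1989). The same holds for *IA with skips*, in which students pass over schools that are already full. He notes that this comparison leaves out strategic behavior. This paper puts it in.

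To be precise, we give each student an independent priority score at every school. She observes her own scores and preferences and nothing else, and she suffers a loss $\ell(r)$ if she attends her true $r$-th choice. We consider all *neutral* Bayes–Nash equilibria, meaning those in which behavior does not depend on the names of the schools. Such equilibria always exist.

Our main result gives the order of the equilibrium average rank for every convex loss, that is, for students who are risk neutral or risk averse over ranks. Up to universal constant factors, it is

$$\ell^{-1}\Big(\sum_{k=1}^n \frac{\ell(k)}{k^2}\Big).$$

The table shows what this result and our two extensions say about the expected average rank when $\ell(r)=r^\beta$ and all students are strategic. Here $c$, $C$ and $\gamma=\gamma(\beta)$ are positive constants.

| | DA | IA | IA with skips |
|---|---|---|---|
| $0<\beta<1$ | $\sim\log n$ | $\sim\log n$ | not determined here |
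| $\beta=1$ | $\sim\log n$ | between $(1+c)\log n$ and $C\log n$ | between $n^{\gamma}$ and $n^{0.542}$ |
| $\beta>1$ | $\sim\log n$ | $\Theta(n^{1-1/\beta})$ | between $n^{1-1/\beta+\gamma}$ and $n^{1-0.458/\beta}$ |

With quadratic loss, for instance, IA places the typical student at a rank of order $\sqrt n$. The district would not see this in its placement statistics. In every neutral equilibrium, about 63 percent of students receive the school they listed first, and the average listed position is still asymptotic to $\log n$.

Let us explain where the loss comes from. The $\log n$ of truthful IA is produced by a heavy tail. Most students receive one of their first few choices, but a fraction of order $1/k$ is still unassigned after $k$ rounds. We show that a student who is rejected in the first round cannot escape this tail: whatever her later scores, her chance of ending at position $k$ is of order $1/k^2$. She is therefore willing to give up many ranks to win an early contest for a seat.

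She can do so by searching further down her preferences for a school where her score is better. Her rivals do the same, and their efforts cancel, because the number of seats filled in each round does not depend on anyone's score. The search stops only when the typical student's loss is comparable to the expected loss from a rejection. Competition thus passes the loss of a few unlucky students on to almost everyone.

With skips, every round is as contested as the first. The cost of competing in one round raises the stakes in the previous one. This effect compounds over logarithmically many rounds, and so it produces a power of $n$ even under risk neutrality.

**Positioning in the Literature.** Abdulkadiroğlu and Sönmez (2003) drew attention to IA's manipulability. Under complete information, Ergin and Sönmez (2006) show that its equilibrium outcomes are the stable matchings, so DA weakly dominates all of them. They also show that this can fail under incomplete information. Ortega (2025) uses their characterization in random markets. He finds average ranks ranging from order $\log n$ to order $n/\log n$, depending on the equilibrium, and leaves incomplete information open. In our model with convex loss, all neutral equilibria have the same order, and none matches DA.

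When priorities are lotteries that students do not observe, IA can outperform DA (Miralles, 2009; Abdulkadiroğlu, Che and Yasuda, 2011). In symmetric markets of that kind, truth-telling is an equilibrium (Featherstone and Niederle, 2016). Calsamiglia and Miralles (2012) show that fear of a commonly disliked school can make the assignment follow priorities rather than preferences, under both IA and DA. Our economic force is related, but our market has no commonly disliked school, and DA is unaffected. Skipping has been studied as a way to improve IA's incentives (Mennle and Seuken, 2014; Dur, 2019). We show that it can nevertheless worsen equilibrium placements. The distinction between sincere and strategic students follows Pathak and Sönmez (2008), and neutrality is the restriction that Coles, Kushnir and Niederle (2013) call anonymity.

The closest technical work is Pritchard and Wilson (2023), who study truthful IA with a common priority order. In the large-market limit for each fixed round, they show that a student's chance of reaching round $k$ is comparable to her first-round rejection probability divided by $k$. Our Lemma 3 is a finite-market counterpart that covers arbitrary scores and every round up to $n$. The late rounds are essential, since they determine the expected loss when $\beta>1$. The upper bound in Theorem 2 builds on their observation that, with skips, the lowest-priority student survives each round with limiting probability $1-1/e$.

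## 2 Model and Main Result

There are $n$ students and $n$ schools with one seat each. A student's *type* consists of a uniformly random strict preference over the schools and a *score* at each school, uniform on $[0,1]$. All preferences and scores are independent. A lower score means a higher priority. Each student observes only her own type and submits a *list* of all $n$ schools. The *rank* of a school always refers to her true preference, and its *position* refers to her list.

In round $k$ of IA, each unassigned student applies to the school in position $k$ of her list. Each vacant school with applicants permanently admits the one with the lowest score. We write $\overline{\mathrm{rk}}^{A}_n$ for the average rank of the assigned schools under mechanism $A$. DA is evaluated at truthful reports, which are dominant.

A student assigned to rank $r$ suffers a loss $\ell(r)$, where $\ell$ is strictly increasing and common to all students. A fixed set of students, possibly empty, is *sincere* and reports truthfully. The others are *strategic*.

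A strategy maps types to lotteries over lists. It is *neutral* if renaming the schools in the type renames them in the same way in the lottery. A *neutral equilibrium* is a profile of neutral strategies in which each strategic student minimizes her expected loss over all strategies, neutral or not. Different students may use different strategies.

**Proposition 1.** *A neutral equilibrium exists, both for IA and for IA with skips.*

*Proof.* A student's neutral strategies form a nonempty, convex, weak\*-compact subset of $L^\infty$. Expected losses are multilinear in the strategies. Because types are independent, they are also jointly weak\*-continuous, as in Milgrom and Weber (1985): approximate the loss at each profile of lists in $L^1$ by finite sums of products of functions of single types. The Kakutani–Fan–Glicksberg theorem gives an equilibrium of the game restricted to neutral strategies. Against neutral opponents, averaging any strategy over all renamings makes it neutral and leaves its expected loss unchanged. Hence no other deviation is profitable. ∎

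By a *convex loss* we mean a strictly increasing convex function $\ell$ on $[0,\infty)$ with $\ell(0)=0$. It may depend on $n$. Define

$$w_k=\frac{n+1}{n\,k(k+1)},\qquad \Lambda_n=\sum_{k=1}^n w_k\,\ell(k),\qquad R_n=\ell^{-1}(\Lambda_n).$$

The weights $w_k$ sum to one and satisfy $1/(2k^2)\le w_k\le1/k^2$. They are the rank distribution of random serial dictatorship, and $R_n$ is its certainty equivalent. Jensen's inequality gives $R_n\ge\log n-1$. For linear loss, $R_n\sim\log n$. For $\ell(r)=r^\beta$ with $\beta>1$, we have $R_n\sim(\beta-1)^{-1/\beta}n^{1-1/\beta}$.

**Theorem 1.**

*(a) There are absolute constants $c,C,n_0>0$ such that, for every $n\ge n_0$, every convex loss and every neutral equilibrium of IA in which all students are strategic,*

$$c\,R_n\le\mathbb E\big[\overline{\mathrm{rk}}^{\mathrm{IA}}_n\big]\le C\,R_n .$$

*(b) For every $\varepsilon>0$ there are $\delta>0$ and $n_\varepsilon$ with the following property. For every $n\ge n_\varepsilon$, every convex loss, every set of sincere students and every neutral equilibrium of IA, the expected number of strategic students assigned a rank at most $\delta R_n$ is at most $\varepsilon n$.*

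Part (b) shows that the lower bound describes the typical student. It also shows that any fixed positive fraction of strategic students forces an average rank of order at least $R_n$. Comparing with DA gives the following.

**Corollary 1.** *Consider any sequence of convex losses and neutral equilibria of IA in which all students are strategic.*

*(a) For an absolute constant $c>0$,*

$$\liminf_{n\to\infty}\frac{\mathbb E[\overline{\mathrm{rk}}^{\mathrm{IA}}_n]}{\mathbb E[\overline{\mathrm{rk}}^{\mathrm{DA}}_n]}\ge1+c .$$

*(b) If $R_n/\log n\to\infty$, as for $\ell(r)=r^\beta$ with $\beta>1$, the expected fraction of students who strictly prefer their DA school to their IA school tends to one.*

## 3 Proof of Theorem 1

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They are absolute in this section. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-d})$ for every $d$, uniformly in the strategies. Since $\ell(n)\le n^2\Lambda_n$, such failures affect expected losses by $o(\Lambda_n)$.

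We use McDiarmid's (1989) inequality. If a function of $m$ independent variables changes by at most $d$ when one variable changes, it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(md^2)}$.

### 3.1 The market without one student

This subsection assumes only that strategies are neutral. For a given type and list, let $r_k$ and $y_k$ be the rank and the score at position $k$. Renaming schools preserves the joint law of type and list, fixes the vector $(r_k,y_k)_{k\le n}$, and can turn any list into any other. Hence **the list is uniformly distributed and independent of that vector.**

Fix a student $i$ and run IA without her. Let $N_k$ be the number of vacant schools at the start of round $k$, so that $N_k-1$ students are active. Let $\mathcal F_k$ record the other students' scores by position and their applications before round $k$. Put

$$x_k=\frac1{n-k+1},\qquad\text{so that}\qquad (1-x_k)\,x_{k+1}=x_k .$$

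Given $\mathcal F_k$, the active students apply independently and uniformly to one of their $n-k+1$ untried schools. These include all vacant schools. Thus $x_kN_k\le1$, and

$$\begin{aligned}\mathbb E[N_{k+1}\mid\mathcal F_k]&=N_k(1-x_k)^{N_k-1},\\ \mathbb E[N_{k+1}(N_{k+1}-1)\mid\mathcal F_k]&=N_k(N_k-1)(1-2x_k)^{N_k-1}.\end{aligned}\tag{1}$$

It follows that $x_k(N_k-1)$ and $x_k^2N_k(N_k-1)$ are supermartingales.

With or without student $i$, a round that starts with $m$ active students ends with at most $m(1-x_k)^m\le m/(1+m/n)$ in expectation. The last expression is increasing and concave in $m$. Therefore

$$\text{the expected number still active $j$ rounds later is at most }(1/m+j/n)^{-1}.\tag{2}$$

The law of the number of active students depends on neither the priorities nor the neutral strategies used. Ortega (2026, Theorem 1) proves that truthful IA has expected average rank asymptotic to $\log n$ for every sequence of priority profiles. So, under any neutral profile, the assigned position of a uniformly chosen student satisfies

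$$\mathbb E[\text{position}]\sim\log n,\qquad \mathbb P(\text{position}>k)\le\frac1{k+1}.\tag{3}$$

IA can be run by going through all list entries in order of position and, within a position, in order of score. An entry is matched whenever its student and its school are both free. In the market without $i$, let $A_k(y)$ be the number of schools still vacant when round $k$ reaches score $y$. Then $N_k=A_k(0)\ge A_k(y)\ge N_{k+1}\ge1$.

**Lemma 1.** *Adding one student to a market has, at every moment, one of two effects. Either there is one additional unassigned student and the vacancies are the same, or the unassigned students are the same and one vacancy is missing. Consequently,*

$$\mathbb P\big(|A_k(y)-\mathbb EA_k(y)|>t\big)\le2e^{-2t^2/n}.$$

*Proof.* The first case holds initially. It turns into the second when the additional unassigned student is admitted. The second turns into the first when the extra vacancy of the smaller market is filled. All other entries have the same effect in both markets. Replacing one student's list and scores therefore changes $A_k(y)$ by at most one, and McDiarmid's inequality applies. ∎

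By (1), $\mathbb EN_2\sim n/e$ and $\mathbb EN_{k+1}\ge\mathbb EN_k/e$. With (2) and Lemma 1, this shows that the event $\mathcal G=\{n/3\le N_2\le n/2\}$ holds w.o.p. It also shows that, for each fixed $k$,

$$ne^{-k}\le N_k\le1.1\,n/k\qquad\text{w.o.p.}\tag{4}$$

Give each school a *mark*: the round in which it fills in the market without $i$, and the score of the student who fills it. The one school that never fills has round $\infty$.

**Lemma 2.** *Fix a type and a list of student $i$. Given the multiset of marks, the probability that she is rejected $k$ times and the probability that she is admitted at position $k$ are*

$$S_k=\prod_{j=1}^k\big(1-x_jA_j(y_j)\big),\qquad \pi_k=S_{k-1}\,x_kA_k(y_k).$$

*Moreover,*

$$\pi_{k+1}\le\pi_k\Big(1-\frac{N_{k+1}-1}{n}\Big)\le\pi_k.\tag{5}$$

*Proof.* While $i$ is being rejected, she has no effect on the others. By neutrality, the marks are arranged along her list in uniformly random order. Exactly $A_j(y_j)$ marks would admit her at position $j$. If she was rejected at all earlier positions, the schools there filled before round $j$. So all these $A_j(y_j)$ marks lie among the $n-j+1$ remaining ones, which gives the formulas. Since $A_{k+1}(y_{k+1})\le A_k(y_k)$,

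$$\pi_{k+1}\le\pi_k\,\frac{1-x_kA_k(y_k)}{1-x_k}=\pi_k\big(1-(A_k(y_k)-1)x_{k+1}\big),$$

and (5) follows. ∎

The expected loss from a list is $\sum_k\mathbb E[\pi_k]\,\ell(r_k)$. By (5), no $k$ positions carry more probability than the first $k$. Hence **her assigned rank stochastically dominates her assigned position.**

Put $k_0=\lfloor n/4\rfloor$ and $g_j=4(N_j-N_{j+1})/n$. On $\mathcal G$, for $2\le j\le k_0$, we have $n-j+1-N_j\ge n/4$. Therefore

$$\frac{1-x_jN_{j+1}}{1-x_jN_j}\le1+g_j.\tag{6}$$

The next lemma says that only the first score has more than a constant-factor effect on a student's prospects. Let $b=\mathbb ES_1$ be her first-round rejection probability, and let $\bar b=\max\{b,n^{-3}\}$.

**Lemma 3.** *For every type and list, $\mathbb E\pi_1\ge1/e$, and $\mathbb E\pi_k\le C\bar b\,w_k$ for $2\le k\le n$. If $b\ge n^{-3}$, then also $\mathbb E\pi_k\ge c\,b\,w_k$ for all $k\le n$.*

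*Proof.* The first claim follows from $\pi_1\ge N_2/n$. Let $h_k=\sum_{j>k}w_j=(n-k)/(n(k+1))$. We show that, on $\mathcal G$,

$$c\,h_kS_1\le\mathbb E[S_k\mid\mathcal F_2]\le C\,h_kS_1\qquad(1\le k<n).\tag{7}$$

Condition on $\mathcal F_2$ and put $U_k=\prod_{j=2}^k(1-x_jN_j)$. We always have $S_k\ge S_1U_k$. For $k\le k_0$, inequality (6) gives $S_k\le e^2S_1U_k$, because $\sum_{j\ge2}g_j\le2$.

*The upper bound in (7).* At the start of round 2, add a tagged student. Give her $n-1$ untried schools, including all vacant ones, in uniformly random order. Give the $N_2$ active students uniformly random priorities, which does not change the law of $(N_j)$.

As in Lemma 2, the tagged student meets no vacancy in rounds $2,\dots,k$ with probability $\mathbb EU_k$. In that case she remains active. By symmetry and (2), she remains active with probability at most $1/(1+(k-1)N_2/n)\le3/k$. This proves the bound for $k\le k_0$. For $k>k_0$, use $A_j\ge1$ to obtain $S_k\le S_{k_0}(n-k)/(n-k_0)$.

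*The lower bound in (7).* Put $\Pi_k=\prod_{j=2}^k(1-x_j)^{N_j-1}$. For a large absolute constant $D$, Markov's inequality gives each of the following events probability at least $0.9$.

1. $\Pi_k\ge N_{k+1}/(Dn)$. By (1), $N_{k+1}/\Pi_k$ has mean $N_2$.

2. $N_{k+1}\ge n/(Dk)$. This is trivial for $k>k_0$. For $j\le k_0$, every student who applies to a full school stays active, so $N_{j+1}$ dominates $1+\mathrm{Bin}(N_j-1,\,1-x_jN_j)$. Since $\mathbb E[1/(1+\mathrm{Bin}(m,q))]\le1/((m+1)q)$,
$$\mathbb E[1/N_{j+1}\mid\mathcal F_j]\le\frac1{N_j(1-x_jN_j)}\le\frac1{N_j}+\frac4n .$$
Hence $\mathbb E[1/N_{k+1}]\le4k/n$.

3. $\sum_{j\ge2}x_jN_j(N_j-1)\le Dn$. By (1), each term is at most $2\,\mathbb E[N_j-N_{j+1}\mid\mathcal F_j]$.

4. $N_{k_0}\le n/(2D)$. By (2), $\mathbb EN_{k_0}=O(1)$.

5. $N_j=1$ for $j=n-\lfloor n/D\rfloor$. The first supermartingale gives $\mathbb E[N_j-1]\le(x_{k_0}/x_j)\,\mathbb EN_{k_0}=O(1/D)$.

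With probability at least $1/2$, all five hold. Then every $j\ge2$ with $N_j\ge2$ has $x_j\le D/n$ and $x_jN_j\le2/3$. The sum of $(x_jN_j)^2$ over these $j$ is at most $2D^2$. For these $j$ we use $1-x_jN_j\ge(1-x_j)^{N_j}e^{-2(x_jN_j)^2}$. For the others, $1-x_jN_j=(1-x_j)^{N_j}$. Thus

$$U_k\ge e^{-4D^2}\,\Pi_k\,\frac{n-k}{n-1}\ge e^{-4D^2}D^{-2}h_k,$$

which proves (7).

Since $\mathcal G$ holds w.o.p., (7) gives $\mathbb ES_k\le C\bar b\,h_k$. If $b\ge n^{-3}$, it also gives $\mathbb ES_k\ge cb\,h_k$. We now use the monotonicity (5). For $k\ge2$, it yields $\mathbb E\pi_k\le(2/k)\,\mathbb ES_{\lfloor k/2\rfloor}$, which is the upper bound. For a large constant integer $D'$ and $2\le k<n/D'$, it yields

$$D'k\,\mathbb E\pi_k\ge\mathbb ES_{k-1}-\mathbb ES_{D'k}\ge cb/k .$$

For $k\ge n/D'$, it yields $\mathbb E\pi_k\ge\mathbb E\pi_n=\mathbb ES_{n-1}\ge cb/n^2$. ∎

We also need to know that a single late score matters very little.

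**Lemma 4.** *Change $y_m$ in the formulas of Lemma 2, keeping the other scores fixed.*

*(a) If $2\le m\le k_0$, then on $\mathcal G$ the value of $\pi_m$ changes by at most $g_mS_{m-1}$, and each later $\pi_j$ is multiplied by at most $1+g_m$.*

*(b) If $m>k_0$, the expected sum of the absolute changes in all the $\pi_j$ is at most $C\bar b\,n^{-3}\log^2n$.*

*Proof.* The change in $\pi_m$ is at most $S_{m-1}x_m(N_m-N_{m+1})$. Together with (6), this gives (a).

The sum in (b) is twice the change in $\pi_m$. By (1), $\mathbb E[N_m-N_{m+1}\mid\mathcal F_m]\le x_mN_m(N_m-1)$. Using $S_{m-1}\le S_{k_0}$ and the second supermartingale, the expected sum is at most $2\,\mathbb E[S_{k_0}\,x_{k_0+1}^2N_{k_0+1}^2]$.

Split the first $k_0$ rounds into $\lceil10\log_2n\rceil$ nearly equal blocks. By (2), whatever happened earlier, each block ends with at most $C\log n$ vacancies with probability at least $1/2$. So $N_{k_0+1}\le C\log n$ except with probability $n^{-10}$. Finally, $\mathbb ES_{k_0}\le C\bar b/n$. ∎

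### 3.2 The upper bound

By Lemma 3, the truthful list gives every type an expected loss of at most $C\Lambda_n$, where we may take $C\ge1$. An optimal list does at least as well. Convexity and $\ell(0)=0$ give $\ell(CR_n)\ge C\Lambda_n$. By Jensen's inequality, every student's expected rank is at most $CR_n$.

### 3.3 The lower bound

Write $R=R_n$ and $\Lambda=\Lambda_n$. In equilibrium, almost every type of a strategic student submits only optimal lists.

**Lemma 5.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for large $n$, the expected number of strategic students who apply in round $k$ to a school of rank at most $\delta R$ is at most $4\varepsilon n$. This holds uniformly over convex losses, sets of sincere students and neutral equilibria.*

*Proof.* Let $n\Gamma(y)$ be the expected number of round-$k$ applications with score at most $y$ in the full market. The function $\Gamma$ is continuous, because scores have no atoms.

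By Lemma 1, removing a student removes at most one round-$k$ applicant. Given $\mathcal F_k$, each remaining applicant is the sole applicant to a vacant school with probability $x_kN_k(1-x_k)^{N_k-2}\ge N_k/(en)$. So (4) gives, uniformly in $p<y$,

$$\frac{\mathbb E[A_k(p)-A_k(y)]}{n}\ge e^{-k-1}\big(\Gamma(y)-\Gamma(p)\big)-o(1).\tag{8}$$

Put $\Delta=\varepsilon e^{-k-1}/2$ and fix an integer $K\ge\max\{k,10/\Delta\}$. A constant $\eta\in(0,1]$ will be chosen below. For a constant $B\ge1$, set $p=B/(\eta R)$, which tends to zero. Call a school *safe* for a student if its rank is at most $\eta R$ and her score there is at most $p$.

The number of safe schools is binomial with mean at least $B/2$. Choose $B$ so that this number exceeds $K$ with probability at least $1-\varepsilon$. Finally, let $y^*$ be the largest $y\in[p,1]$ with $\Gamma(y)-\Gamma(p)\le\varepsilon$.

We claim that a student with more than $K$ safe schools has no optimal list satisfying

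$$\mathbb ES_{k-1}\ge\varepsilon,\qquad y_k>y^*,\qquad r_k\le\eta R.\tag{9}$$

Suppose she has one. Some safe school sits at a position $m>K$. We show that exchanging positions $k$ and $m$ is profitable.

*The effect of the exchange.* By (8) and Lemma 1, w.o.p. the exchange lowers the $k$-th factor of the product in Lemma 2 by at least $\Delta$. The original factor was therefore at least $\Delta$, so the original list has $b\ge\mathbb ES_k\ge\varepsilon\Delta/2$. Moreover, the new score at position $k$ multiplies every later $\pi_j$ by at most $1-\Delta$.

Now consider the new score at position $m$. If $m\le k_0$, Lemma 4(a) and (4) show that w.o.p. it multiplies the later probabilities by at most $1+5/K\le1+\Delta/2$. If $m>k_0$, Lemma 4(b) shows that it changes the expected loss by $o(\Lambda)$.

Both exchanged schools have rank at most $\eta R$, so together they contribute at most $\ell(\eta R)\le\eta\Lambda$ to the new expected loss. The change in expected loss is thus at most

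$$\eta\Lambda-\frac\Delta2\,Y+o(\Lambda),\qquad\text{where}\quad Y=\sum_{j>k,\ j\ne m}\mathbb E[\pi_j]\,\ell(r_j)\tag{10}$$

is computed for the original list.

*The size of the stakes.* Let $J=\{r_1,\dots,r_k,r_m\}$. The original list has expected loss at most $C\Lambda$, and $\mathbb E\pi_j\ge cb\,w_j$ by Lemma 3. Together with $r_m\le R$, this gives $\ell(r)\le C_1\Lambda$ for all $r\in J$, where $C_1$ depends only on $k$ and $\varepsilon$.

For $r\in J$, the product $w_r\ell(r)$ is at most $\Lambda/\sqrt R$ if $r\le\sqrt R$, and at most $C_1\Lambda/R$ otherwise. Hence $\sum_{r\notin J}w_r\ell(r)=(1-o(1))\Lambda$.

The sum $\sum_{j>k,\,j\ne m}w_j\ell(r_j)$ is smallest when the ranks outside $J$ appear in increasing order. In that arrangement, rank $r$ has position at most $r+k+1\le(k+2)r$. Lemma 3 therefore gives

$$Y\ge\frac{cb}{2(k+2)^2}\sum_{r\notin J}w_r\ell(r)\ge c_1\Lambda,$$

where $c_1>0$ depends only on $k$ and $\varepsilon$. With $\eta=\min\{1,c_1\Delta/4\}$, expression (10) is negative for large $n$. This proves the claim.

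*Counting applications.* Take $\delta=\varepsilon\eta/B$. By the claim, a strategic application in round $k$ to a school of rank at most $\delta R$ falls into one of four classes.

- The student has at most $K$ safe schools.
- Her list has $\mathbb ES_{k-1}<\varepsilon$.
- The score of the application lies in $(p,y^*]$.
- She has a school with rank at most $\delta R$ and score at most $p$.

Each of the first three classes contains at most $\varepsilon n$ applications in expectation, by construction. So does the fourth, because $\delta Rp=\varepsilon$. ∎

To prove Theorem 1(b), let $K'=\lceil2/\varepsilon\rceil$. By (3), at most $\varepsilon n/2$ students are expected to remain after $K'$ rounds. Apply Lemma 5 to each round $k\le K'$, with $\varepsilon/(8K')$ in place of $\varepsilon$, and take the smallest $\delta$. Part (b) with $\varepsilon=1/2$ then gives the lower bound in part (a). This proves Theorem 1. ∎

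*Proof of Corollary 1.* Take $\delta$ from Theorem 1(b) with $\varepsilon=1/2$. A uniformly chosen student has $\mathbb P(\text{rank}>k)\ge1/2$ for $k\le\delta(\log n-1)$. For every $k$, she also has $\mathbb P(\text{rank}>k)\ge\mathbb P(\text{position}>k)$. By (3),

$$\mathbb E[\text{rank}]\ge\mathbb E[\text{position}]+\sum_{1\le k\le\delta(\log n-1)}\Big(\frac12-\frac1{k+1}\Big)=\Big(1+\frac\delta2+o(1)\Big)\log n .$$

Since $\mathbb E[\overline{\mathrm{rk}}^{\mathrm{DA}}_n]\sim\log n$ (Pittel, 1989), part (a) follows. For part (b), Markov's inequality shows that, for every fixed $\delta>0$, the expected fraction of students with DA rank above $\delta R_n$ tends to zero. Now apply Theorem 1(b) with $\varepsilon$ arbitrarily small. ∎

## 4 Extensions

### 4.1 IA with skips

Under $\mathrm{IA}^{\mathrm{skip}}$, each unassigned student applies to the first school on her list that is vacant at the start of the round. She never wastes a round on a full school, so one might expect strategic play to matter less. In our model it matters more.

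**Theorem 2.** *Let $\ell(r)=r^\beta$ with $\beta\ge1$, and let $\theta=1-\log(e-1)=0.4586\ldots$. There is $\gamma=\gamma(\beta)>0$ such that, for large $n$, every neutral equilibrium of $\mathrm{IA}^{\mathrm{skip}}$ in which all students are strategic satisfies*

$$n^{1-1/\beta+\gamma}\le\mathbb E\big[\overline{\mathrm{rk}}^{\mathrm{IA}^{\mathrm{skip}}}_n\big]\le n^{1-\theta/\beta+o(1)} .$$

For risk-neutral students, skipping thus moves the equilibrium average rank from order $\log n$ to a power of $n$.

The idea is as follows. Let $W_j$ be the part of the expected loss that is incurred at list positions $e^j$ and beyond. A student can rewrite her list from that position onward so as to beat almost all her rivals in each round. For this she pays only a constant multiple of what they pay. In equilibrium, a constant share of $W_j$ must therefore be incurred at positions within a constant factor of $e^j$. This makes $W_j$ grow geometrically as $j$ decreases. The proof is in Appendix A.

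### 4.2 Risk-loving students

If $\ell(r)=r^\beta$ with $\beta<1$, then $\sum_k\ell(k)/k^2$ converges, and the stakes in the first round stay bounded. In this case the equivalence of IA and DA survives strategic play.

**Theorem 3.** *Let $\ell(r)=r^\beta$ with $0<\beta<1$. For every sequence of neutral equilibria of IA, with any sets of sincere students,*

$$\lim_{n\to\infty}\frac{\mathbb E[\overline{\mathrm{rk}}^{\mathrm{IA}}_n]}{\log n}=1 .$$

Together with Corollary 1, this locates the threshold among power losses. When all students are strategic, neutral equilibria of IA match DA's average rank to first order if and only if $\beta<1$. The proof is in Appendix B.

## 5 Conclusion

Under truthful reports, IA and DA have the same leading average rank but very different tails. When students know their school-specific priorities and have convex losses, IA's tail determines the placement of the typical student in every neutral equilibrium.

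This loss comes from information. If scores are hidden, the probabilities $\mathbb E\pi_k$ do not depend on the list, and (5) makes truth-telling an equilibrium for every loss. In our market, revealing school-specific lottery numbers before lists are due can therefore raise IA's average rank from $\log n$ to a power of $n$.

We have not determined the exact exponent in Theorem 2. Our results also do not cover equilibria that use school names to coordinate, publicly known priority profiles, correlated preferences, unbalanced markets or schools with several seats.

## A Proof for IA with skips

Constants may now depend on $\beta$ and on parameters already fixed. Let $V$ be the equilibrium expected loss of a uniformly chosen student, and put

$$\lambda_t=e^{t-1},\qquad \nu_t=n/\lambda_t .$$

### A.1 Preliminaries

Consider the full market, or the market without one student. Round $t$ starts with $N_t$ vacancies and with $N_t$ or $N_t-1$ active students. The *history* includes all ranks and scores by position, and the list entries read so far. A student's *gap* in a round is the number of new positions read from her list.

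Suppose an active student last applied at position $x$. Lists are uniform, so the vacancies are placed uniformly among her $n-x$ unread positions. Given the history, she therefore applies to a uniform vacancy, independently of her gap and of the other students. For positive integers $g$,

$$\mathbb P(\text{gap}>g)\le e^{-gN_t/n},\qquad \mathbb P(\text{gap}=g)\le\frac{N_t}{n-x}.\tag{11}$$

This is the exposure argument of Ortega (2026, Appendix A).

The same statements hold for a student who deviates to any fixed list, if we condition on the multiset of marks in the market without her. As in Lemma 2, the marks are uniformly arranged along her list. In round $t$ she meets a uniform one of the $N_t$ vacancies. She is rejected exactly when it fills in that round with a score below hers.

Fix $\zeta\in(0,1/2)$. Given the history, $N_{t+1}$ has mean $N_t/e+O(1)$. McDiarmid's inequality and induction give

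$$N_t=\nu_t+O(\nu_t^{2/3})\qquad\text{for all }t\le(1-\zeta)\log n+1,\tag{12}$$

except with probability $e^{-n^c}$. By (11), w.o.p. every application in such a round $t$ has position at most $\lambda_t\log^2n$. Each given position is then used in round $t$ with conditional probability at most $C/\lambda_t$.

The gaps of round $t$ have expected sum of squares $O(\nu_t\lambda_t^2)=O(n\lambda_t)$. By Minkowski's inequality, so do the positions of the round-$t$ applications. Hence

$$\mathbb E\,\#\{\text{round-}t\text{ applications at positions}\ge z\}\le Cn\lambda_t/z^2.\tag{13}$$

### A.2 The upper bound

A truthful student who is active in round $t$ is admitted with probability at least $N_{t+1}/N_t$. By (12), she reaches round $t\le(1-\zeta)\log n+1$ with probability $O((1-1/e)^t)=O(e^{-\theta t})$. Her expected loss is therefore at most

$$C\sum_{t\le(1-\zeta)\log n}e^{-\theta t}(\lambda_t\log^2n)^\beta+Cn^{\beta-\theta(1-\zeta)}\le n^{\beta-\theta(1-\zeta)+o(1)}.$$

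Since $\zeta$ is arbitrary, $V\le n^{\beta-\theta+o(1)}$. Jensen's inequality gives the upper bound in Theorem 2.

### A.3 The lower bound

We first show that the scores needed to win in the early rounds are predictable.

**Lemma 6.** *Let $a>0$ be at most a sufficiently small absolute constant, and let $T=\lfloor a\log n\rfloor$. For every fixed $\varepsilon\in(0,1)$ and every neutral profile, there are numbers $p_1,\dots,p_T\in(0,1]$ with the following property. In the full market and in each market without one student, w.o.p., the number of round-$t$ applications with score at most $p_t$ is $(\varepsilon+o(1))\nu_t$, uniformly in $t\le T$.*

*Proof.* The *state* of an applicant is $(y,x)$, where $y$ is her vector of scores by position and $x$ is the position of her application. Her current score is $\sigma=y_x$, with the convention $y_x=y_n$ for $x>n$. Let $\mu_t$ be the counting measure of the states of the round-$t$ applicants.

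We define deterministic measures $m_t$, starting from $m_1=\mathbb E\mu_1$ in the full market. Put

$$\Gamma_t(p)=\frac{m_t\{\sigma\le p\}}{\nu_t},\qquad m_{t+1}(F)=m_t\big((1-e^{-\Gamma_t(\sigma)})\,K_{t+1}F\big).$$

Here $K_{t+1}F(y,x)=\mathbb EF(y,x+Z)$, where $Z$ is geometric on the positive integers with mean $\lambda_{t+1}$.

The $y$-marginal of $m_t$ is dominated by that of $m_1$, so $\Gamma_t$ is continuous. Since $\int_0^1(1-e^{-u})\,du=1/e$, induction shows that $m_t$ has mass $\nu_t$. Choose $p_t$ with $\Gamma_t(p_t)=\varepsilon$.

We claim that, for an absolute constant $D$ and each fixed measurable $F$ with values in $[0,1]$,

$$|\mu_t(F)-m_t(F)|\le\Delta_t:=D^tn^{2/3},\tag{14}$$

except with probability $(Cn)^te^{-n^c}$. For $t=1$, this is McDiarmid's inequality. In the induction step we may assume that (12) holds and that all positions read are at most $n^{1/10}$. For $a\le1/20$, these conditions fail with probability at most $e^{-n^c}$.

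First consider rejections. Apply (14) to the indicators of $\{\Gamma_t(\sigma)\le j/n\}$ for $j=0,\dots,n$. By monotonicity, $\mu_t\{\sigma<p\}=\nu_t\Gamma_t(p)+O(\Delta_t)$ for all $p$ simultaneously. Given the states, an applicant with score $p$ is thus rejected with probability

$$1-(1-1/N_t)^{\mu_t\{\sigma<p\}}=1-e^{-\Gamma_t(p)}+O(\Delta_t/\nu_t).$$

Let $Q$ be the sum of $K_{t+1}F$ over the rejected applicants. Changing one applicant's vacancy changes $Q$ by at most $3$. McDiarmid's inequality and one more use of (14) give $Q=m_{t+1}(F)+O(\Delta_t)$.

Next consider the new gaps. At step $g\le n^{1/10}$, a gap ends with conditional probability $N_{t+1}/(n-x-g+1)$. This equals $1/\lambda_{t+1}$ up to a relative error $O(n^{2/3}/\nu_{t+1})$. Coupling step by step, each gap is within total variation distance $O(n^{2/3}/\nu_{t+1})$ of $Z$. The gaps are conditionally independent, so $\mu_{t+1}(F)=Q+O(n^{2/3})$ except with probability $e^{-n^c}$.

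We have used the induction hypothesis $n+2$ times, and (14) follows. Now take $a\le1/20$ with $a(1+\log D)<1/3$. Then $\Delta_T=o(\nu_T)$, while $(Cn)^T=e^{O(\log^2n)}$. Apply (14) to the indicator of $\{\sigma\le p_t\}$. ∎

Fix such an $a$ with $a\le1/(20\beta)$, and define $\varepsilon$ by $(3\varepsilon)^{1/(2\beta)}=e^{-3/a}$. For a uniformly chosen student and each integer $j$, put

$$W_j=\mathbb E\big[\text{rank}^\beta;\ \text{position}\ge e^j\big],\qquad \rho_t=\lambda_t/p_t .$$

Thus $W_j$ is nonincreasing and $W_0=V$. The next lemma says that students pay ranks of order at least $\rho_t$ for the good scores of round $t$.

**Lemma 7.** *For every sufficiently large constant integer $L$ and all $t\le T$,*

$$W_{t-L}-W_{t+L}\ge c\,e^{-t}\rho_t^\beta,\qquad \mathbb E\big[\overline{\mathrm{rk}}^{\mathrm{IA}^{\mathrm{skip}}}_n\big]\ge c\,e^{-t}\rho_t .\tag{15}$$

*Moreover, $W_T\ge c\,n^{(1-\zeta)(\beta-1)}$ for each fixed $\zeta\in(0,1/2)$ and large $n$.*

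*Proof.* By Lemma 6, the expected number of students admitted in round $t$ with score at most $p_t$ is $(1-e^{-\varepsilon}+o(1))\nu_t\ge\varepsilon\nu_t/2$. By (11) and (13), the expected number of round-$t$ applications with position outside $[e^{t-L},e^{t+L})$ is at most $Ce^{-L}\nu_t$.

Fix $\delta\in(0,1)$. Let $B_i$ count the schools where student $i$ has rank at most $\delta\rho_t$ and score at most $p_t$. It is binomial, with mean $\bar B\le\delta\lambda_t$ and variance at most $\bar B$. By Cauchy–Schwarz,

$$\mathbb E\sum_{i\text{ active in round }t}B_i\le\bar B\,\mathbb EN_t+\sqrt{\mathbb EN_t\cdot n\bar B}\le C\sqrt\delta\,n .$$

Each position is used with conditional probability at most $C/\lambda_t$. So the expected number of round-$t$ applications to such schools is at most $C\sqrt\delta\,\nu_t$.

Take $\delta$ small and $L$ large. In expectation, at least $\varepsilon\nu_t/4$ students are then admitted in round $t$ with rank above $\delta\rho_t$ and position in $[e^{t-L},e^{t+L})$. This gives (15).

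For the last claim, take $t=\lfloor(1-\zeta)\log n\rfloor$. At least $\nu_t/2$ students are admitted in this round in expectation. An applicant uses a position below $e^T$, or one carrying a rank at most $\delta\lambda_t$, with probability at most $C(e^T/\lambda_t+\delta)$. For small $\delta$, this gives $W_T\ge c\lambda_t^{\beta-1}$. ∎

By (15) and the upper bound on $V$,

$$1/p_t\le CV^{1/\beta}\le n^{1-0.4/\beta}\qquad(t\le T).\tag{16}$$

We now use the equilibrium condition to bound $W_j$ from above.

**Lemma 8.** *For every sufficiently large constant integer $L$ and all integers $0\le j\le T/2$,*

$$W_j\le C\sum_{t=j+L}^{T}e^{-(2\beta-1)(t-j)}\,e^{-t}\rho_t^\beta .\tag{17}$$

*Proof.* Put $k=e^j$ and $t_0=j+L$. For integers $d\ge j$, let

$$u_d=\max\{1/p_t:\ t_0\le t\le\min(T,d+L)\}.$$

Consider the following deviation. The student keeps the entries of her equilibrium list at positions below $k$, and she fills the remaining positions in order. At a position in $[e^d,e^{d+1})$, she puts her best unused school with score at most $1/u_d$, or any unused school if there is none. By (16), w.o.p. the score requirement is met at all positions up to $n^{0.3/\beta}$. W.o.p. these include all positions that she reads in the first $T$ rounds.

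Let $X$ be her assigned position after the deviation. All probabilities below are averaged over students, types and equilibrium lists. The event $\{X<k\}$ and her school on that event are the same as in equilibrium. Since the deviation is not profitable,

$$W_j\le\mathbb E[\text{rank}^\beta;\ X\ge k],\tag{18}$$

where the right side refers to the deviation.

*She is admitted quickly.* Apply (13) to the rounds $t\le j$ and (12) to round $j+1$. This gives $\mathbb P(X\ge k)\le C/k$. If $X<k$, she follows her equilibrium path. So she is also active in round $t_0$ with probability at most $C/k$.

In a round $t\in[t_0,T]$, her gap is below $e^{t-L}$ with conditional probability at most $Ce^{-L}$. We take $L$ large enough that this is at most $\varepsilon$. Otherwise her position is at least $e^{t-L}\ge k$, so her score is at most $p_t$. By Lemma 6, she is then rejected with probability at most $2\varepsilon$. Apart from events whose complements hold w.o.p.,

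$$\mathbb P(\text{active in round }t)\le\frac Ck(3\varepsilon)^{t-t_0}\qquad(t_0\le t\le T+1).$$

Let $Z_t$ be the number of positions at least $k$ that she reads in round $t$. Given $Z_t\ge1$, it has a geometric tail with mean $O(\lambda_t)$. Also, $Z_t\ge1$ requires both that $X\ge k$ and that she is active in round $t$. By the choice of $\varepsilon$,

$$\|Z_t\|_{2\beta}\le C\lambda_t\,k^{-1/(2\beta)}\min\{1,e^{-3(t-t_0)/a}\}.$$

We have

$$X\mathbf 1_{\{X\ge k\}}\le k\mathbf 1_{\{X\ge k\}}+\sum_{t\le T}Z_t+n\mathbf 1_{\{\text{active in round }T+1\}}.$$

Since $T+1-t_0\ge(a/2)\log n-L$, the last term has $L^{2\beta}$ norm $O(k^{-1/(2\beta)})$. Minkowski's inequality gives $\mathbb E[X^{2\beta};X\ge k]\le Ck^{2\beta-1}$. Hence

$$\mathbb P(X\ge e^d)\le Ck^{2\beta-1}e^{-2\beta d}\qquad(d\ge j).\tag{19}$$

*Her ranks are moderate.* Read her scores in order of true preference, and continue the sequence with fresh uniform variables. Let $Y_d$ be the index of the $\lceil e^{d+1}\rceil$-th score that is at most $1/u_d$. Every school at a position in $[e^d,e^{d+1})$ has rank at most $Y_d$. This holds even when the score requirement fails there, since then $Y_d>n$.

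Chernoff's bound gives $\mathbb P(Y_d>ze^du_d)\le\exp(-cze^d)$ for $z\ge20$. Together with (19), this shows that these positions contribute at most

$$C(e^du_d)^\beta\big(\mathbb P(X\ge e^d)+\exp(-ce^d)\big)\le Ck^{2\beta-1}e^{-\beta d}u_d^\beta$$

to the right side of (18). Bound the maximum in $u_d^\beta$ by a sum, and add over $d\ge j$. We obtain

$$W_j\le Ck^{2\beta-1}\sum_{t=t_0}^Te^{-\beta t}p_t^{-\beta},$$

which is (17). ∎

Fix $L$ large enough for both lemmas. Substitute (15) into (17), using $2\beta-1\ge1$ and $W_{t-L}\le W_j$. For $0\le j\le T/2$,

$$W_j\le C_1\sum_{t=j+L}^Te^{-(t-j)}\,(W_j-W_{t+L}).$$

Choose an integer $J\ge L$ with $C_1\sum_{s>J}e^{-s}\le1/2$. The terms with $t>j+J$ contribute at most $W_j/2$. The others contribute at most $C_2(W_j-W_{j+J+L})$, for a constant $C_2\ge1$. Thus

$$W_{j+J+L}\le\Big(1-\frac1{2C_2}\Big)W_j .$$

Iterating gives $V=W_0\ge n^{\gamma_0}W_T$, where $\gamma_0>0$ depends only on $\beta$. Choose $\zeta$ with $\zeta(\beta-1)\le\gamma_0/2$. The last claim of Lemma 7 then gives $V\ge c\,n^{\beta-1+\gamma_0/2}$.

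Finally, (17) with $j=0$ and the second inequality in (15) give

$$V\le C\sum_{t\le T}e^{-\beta t}\,(e^{-t}\rho_t)^\beta\le C\Big(\mathbb E\big[\overline{\mathrm{rk}}^{\mathrm{IA}^{\mathrm{skip}}}_n\big]\Big)^\beta .$$

The lower bound in Theorem 2 follows with $\gamma=\gamma_0/(3\beta)$. ∎

## B Proof for risk-loving students

We return to the notation of Section 3.1 and let constants depend on $\beta$. Rank stochastically dominates position, so (3) gives the lower bound in Theorem 3.

For the upper bound, fix $\varepsilon\in(0,1/3)$. It suffices to show that, uniformly over optimal lists,

$$\sum_k\mathbb E[\pi_k]\,r_k\le(1+3\varepsilon)\sum_k\mathbb E[\pi_k]\,k+o(\log n).\tag{20}$$

Sincere students satisfy (20) trivially, and averaging it over students and using (3) proves the theorem.

The truthful list has expected loss $O(1)$, and $\mathbb E\pi_1\ge1/e$. So every optimal list has $r_1=O(1)$. This proves (20) when $b<n^{-3}$. Assume from now on that $b\ge n^{-3}$.

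For $j\ge2$, the student could keep her first $j-1$ entries and order the rest truthfully. Each position $m\ge j$ would then carry a rank at most $m$. By Lemma 3 and optimality,

$$\sum_{m\ge j}\mathbb E[\pi_m]\,r_m^\beta\le Cb\,j^{\beta-1}.\tag{21}$$

In particular, $r_j\le Cj^{1+1/\beta}$, so any fixed number of initial positions contributes $O(1)$ to (20). Let $k_1=\lfloor n/(\log n)^{1+\beta}\rfloor$. By (21), the positions beyond $k_1$ contribute at most

$$Cn^{1-\beta}k_1^{\beta-1}=O\big((\log n)^{1-\beta^2}\big)=o(\log n).$$

It remains to find a constant $J$ such that, for large $n$,

$$r_j\le(1+3\varepsilon)j\qquad(J\le j\le k_1).\tag{22}$$

Fix such a $j$, and put $u=\lfloor n/(100j)\rfloor$. We claim that, except with probability $O(n^{-9})$,

$$N_{2j+1}\ge u,\qquad g_m\le\bar g:=C\Big(\frac1{j^2}+\frac{\log n}{n}\Big)\quad\text{for all }j\le m\le k_0.\tag{23}$$

For the first bound, reveal applications one at a time and wait until $2u$ vacancies remain. At most $4ju$ further applications are made by the end of round $2j$. Each fills a vacancy with conditional probability at most $4u/n$. The number filled is thus dominated by a binomial variable with mean at most $0.16u$. Since $u\ge c(\log n)^{1+\beta}$, it is below $u$ w.o.p.

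For the second bound, (2) and Lemma 1 give $N_j\le1+n/j+C\sqrt{n\log n}$ except with probability $n^{-10}$. Then $N_m-N_{m+1}$ is dominated by a binomial variable with mean at most $2N_j^2/n$. Chernoff's bound and a union bound over $m$ prove (23).

Suppose that (22) fails at $j$. If $J\ge1/\varepsilon$, some school of rank at most $(1+2\varepsilon)j$ sits at a position $m>(1+\varepsilon)j$. We exchange positions $j$ and $m$ and account for the effect in two steps.

First exchange only the ranks, leaving the scores in place. By (5), on the event (23) we have $\pi_m\le e^{-\varepsilon/200}\pi_j$. By Lemma 3, the expected loss falls by

$$(\mathbb E\pi_j-\mathbb E\pi_m)(r_j^\beta-r_m^\beta)\ge c_\varepsilon\,b\,r_j^\beta/j^2,\tag{24}$$

where $c_\varepsilon>0$ does not depend on $J$.

Now exchange the scores. Lemma 3 gives $\mathbb ES_{j-1}\le Cb/j$. By (21), the positions from $j$ onward carry an expected loss of at most $Cb\,r_j^\beta/j$ after the first step. By Lemma 4(a), changing the score at $j$, and at $m$ if $m\le k_0$, therefore raises the expected loss by at most

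$$C\bar g\,\frac{b\,r_j^\beta}{j}\le C\Big(\frac1J+\frac1{(\log n)^\beta}\Big)\frac{b\,r_j^\beta}{j^2}.$$

If $m>k_0$, Lemma 4(b) bounds the effect of the score at $m$ by $Cb\,n^{\beta-3}\log^2n$. This term and the contribution of the exceptional events are both $o(b\,j^{\beta-2})$.

For $J$ and $n$ large, these increases total less than the gain (24). The exchange is then profitable, which contradicts optimality. This proves (22), hence (20) and Theorem 3. ∎
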